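# Approximations for Allocating Indivisible Items with Concave-Substitutes Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kell and Sun showed that when valuations are concave functions of additive utilities, the welfare lost to indivisibility is bounded by the local curvature of those functions. We ask what replaces curvature when the utilities are *gross substitutes*. The answer is a first-order parameter $\beta$, which for budgets is the largest ratio of an item's utility to the budget. As items become small, *the threshold for approximating the optimal welfare value is $1+(1\pm o(1))\beta$*. The natural convex program is within a factor $1+\beta$ of the optimum. Improving the leading term is NP-hard, even if utilities are additive apart from disjoint pairs of competing items. For budgets this loss is four times the additive one, and for smooth valuations it is linear rather than quadratic in the item size. We also give a polynomial-time algorithm that finds an allocation losing an $O(\beta\log(2/\beta))$ fraction of the welfare, regardless of the numbers of agents and items.

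## 1 Introduction

An agent's returns can diminish for two reasons. She may care less about utility as she accumulates it, or particular items may compete for the same use. Each effect alone is benign when items are small. How much welfare can an algorithm guarantee when both are present?

We study this question in a model that we call *Indivisible Allocation with Concave-Substitutes Valuations* (ICS). There are $n$ agents and $m$ items. Agent $i$ has a monotone gross substitutes utility $w_i:2^{[m]}\to\mathbf R_+$ with $w_i(\emptyset)=0$. Gross substitutes means that raising some prices never forces her to drop a demanded item whose price is unchanged [17]. She also has a continuous, non-decreasing, concave valuation $v_i:\mathbf R_+\to\mathbf R_+$ with $v_i'(0)<\infty$. We seek disjoint bundles $S_i$ maximizing $\sum_i v_i(w_i(S_i))$, and write $\mathrm{OPT}$ for the maximum.

*Motivation and Background.* For additive $w_i$, this is the model of Kell and Sun [16]. Their algorithm loses only the gap between $v_i$ and a secant that is one item wide. For linear $v_i$, the problem is solvable exactly [19]. The combination is natural in the advertising application behind [16]: an advertiser with a soft budget may count only the best impression shown to each user.

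*Extension to Nash Welfare Maximization.* Smooth Nash welfare is $\prod_i(\omega+w_i(S_i))^{\eta_i}$, where the weights $\eta_i$ sum to one and each item has utility at most one. As in [16], additive guarantees for ICS give multiplicative guarantees for this objective.

### 1.1 Contributions and Techniques

Let $\Delta_i=\max_j w_i(\{j\})$, and let $[0,\tau_i]$ be the longest initial interval on which $v_i$ is affine. The *local growth* of agent $i$ is
$$\beta_i=\frac{\Delta_i\,v_i'(0)}{v_i(\tau_i)}.$$
We set $\beta_i=0$ if $\tau_i=\infty$, and write $\beta=\max_i\beta_i$. The multiplicative results assume $v_i(\tau_i)>0$ whenever $\tau_i$ is finite. For $v_i(u)=\min(u,B_i)$ we have $\beta_i=\Delta_i/B_i$.

#### 1.1.1 Multiplicative Guarantees

**Theorem 1.1.** *For $0<\beta\le1$, a randomized polynomial-time algorithm for ICS finds an allocation with expected welfare at least $(1-O(\beta\log(2/\beta)))\,\mathrm{OPT}$.*

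Our main result is that a loss linear in $\beta$ is unavoidable for every fixed valuation. Call a utility *paired* if the items are partitioned into singletons and pairs, and the agent receives the value of her best item from each part. Paired utilities are gross substitutes.

**Theorem 1.2.** *Fix a valuation $v$ with $\tau<\infty$ and $v(\tau)>0$, and fix $\epsilon>0$. For every sufficiently small rational $\Delta>0$, it is NP-hard to approximate $\mathrm{OPT}$ within*
$$1+(1-\epsilon)\,\Delta v'(0)/v(\tau).$$
*This holds even if every agent has valuation $v$ and a paired utility with $\Delta_i\le\Delta$.*

The reduction distinguishes instances in which nothing is wasted from instances in which every good allocation wastes nearly one item per agent. Its constant is exact. Let $\mathrm{CP}$ be the value of the convex program in Section 2.1.

**Theorem 1.3.** *Every instance of ICS satisfies $\mathrm{OPT}\le\mathrm{CP}\le(1+\beta)\,\mathrm{OPT}$.*

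The proof of Theorem 1.3 is not constructive. Theorems 1.2 and 1.3 therefore determine the first-order threshold for estimating the optimal *value*. Whether the logarithm in Theorem 1.1 is needed to *find* an allocation remains open.

#### 1.1.2 Additive Guarantees

**Theorem 1.4.** *The optimal smooth Nash welfare for gross substitutes utilities can be estimated in polynomial time within $e^{1/\omega}$. For every $\epsilon>0$ and every sufficiently large rational $\omega$, estimating it within $e^{(1-\epsilon)/\omega}$ is NP-hard, even for equal weights and paired utilities.*

The table compares the two models as items become small.

| Objective | Additive utilities: ratio achieved in [7, 16] | Gross substitutes: threshold for the value |
|---|---|---|
| Budgets | $1+(\frac14+o(1))\beta$ | $1+(1\pm o(1))\beta$ |
| Smooth Nash welfare | $1+(\frac18+o(1))/\omega^2$ | $1+(1\pm o(1))/\omega$ |

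### 1.2 Related Work

For additive utilities with budgets, Chakrabarty and Goel [7] obtain a $1-\beta/4$ fraction of the optimum. Kell and Sun [16] extend their method to concave valuations. ICS is a case of submodular welfare maximization, so it has an $e/(e-1)$-approximation [21]. Our bounds improve on this when $\beta$ is small. Dobzinski et al. [10] study concave functions of gross substitutes for a different purpose, namely pointwise approximation by gross substitutes.

Several rounding results are close to Theorem 1.1. Chekuri, Vondrák and Zenklusen [9] round in matroid intersections by trading expected value for concentration. For weighted matroid ranks with budgets, balancing their two losses gives an error of order $\beta^{1/3}$. Chekuri et al. [8] lose one item per submodular agent relative to the multilinear extension, which can itself be a constant factor below $\mathrm{CP}$. A recent preprint [22] rounds in matroid intersections on $N$ elements with additive error $O(\log N)$. Our loss does not depend on the size of the instance.

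We use several ideas from earlier work.

- Splitting matroids along tight sets appears in [18]. The preprint [22] uses it to pass to a bipartite graph.
- Our halving rounds follow the necklace-splitting algorithm of Alon and Graur [3], which has a similar logarithmic overhead.
- Long alternating cycles are a familiar obstacle in budgeted matching [6].
- Topological arguments that lose one element per color on a path appear in [1, 2]. They motivated the counting in Section 5.

### 1.3 Paper Organization

Section 2 gives the relaxation and its matroid form. Sections 3, 4 and 5 prove Theorems 1.1, 1.2 and 1.3, and can be read independently. Section 6 proves Theorem 1.4.

## 2 Preliminaries

### 2.1 Convex Program Formulation

The program gives each agent a lottery over bundles:
$$\mathrm{CP}=\max\sum_i v_i(t_i)\quad\text{s.t.}\quad t_i=\sum_S x_{i,S}w_i(S),\quad \sum_Sx_{i,S}=1,\quad \sum_i\sum_{S\ni j}x_{i,S}\le1,\quad x\ge0.$$
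For additive utilities it is equivalent to the program in [16].

We assume value oracles for $w_i$ and $v_i$, and that $\tau_i$ and $v_i'(0)$ are known. Demand queries for gross substitutes take polynomial time [19], so the ellipsoid method solves the program to any desired accuracy [15]. We ignore this numerical error.

### 2.2 Matroid Formulation

We identify a matroid with its family of bases, and write $P(\cdot)$ for its base polytope. Let $E_i$ consist of the pairs $(i,j)$ for $j\in[m]$, together with $m$ dummy elements. Let $E=\bigcup_iE_i$. For $X\subseteq E$, let $w_i(X)$ be the utility of the real items in $X\cap E_i$. We use two matroids on $E$:

- $\mathcal M$ consists of the $nm$-element sets that use each real item at most once.
- $\mathcal N$ consists of the sets with exactly $m$ elements in each $E_i$.

Padding bundles with dummies turns a feasible $x$ into a distribution on $\mathcal N$ with expected utilities $t_i$. Its vector of marginals lies in $P(\mathcal M)$, because the constraints defining $\mathcal M$ are laminar. Gross substitutes are submodular, so
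$$w_i(B)\le w_i(A\cap B)+\Delta_i\,|(B\setminus A)\cap E_i|\qquad\text{for all }A,B\subseteq E.\tag{1}$$

**Fact 2.1** ([13, 20]). *Each $w_i$ is a valuated matroid on the $m$-element subsets of $E_i$. Hence, for $\lambda\in\mathbf R_+^n$ and $p\in\mathbf R^E$, the maximizers of $\sum_i\lambda_iw_i(B)-p(B)$ over $\mathcal N$ form a matroid. This matroid is a direct sum over the sets $E_i$.*

**Fact 2.2** (standard; see [14]). *Every face of a base polytope is the base polytope of a matroid. Its affine hull is obtained by fixing the coordinate sum on each connected component of that matroid. Smaller faces have finer components. Two distinct elements share a component exactly when two bases differ by exchanging them. The singleton components are the loops and coloops.*

## 3 Approximation Algorithm for ICS

### 3.1 Algorithm Definition

Solve the convex program, and let $y$ be the vector of marginals. We may assume that each agent's lottery maximizes her expected utility given its marginals. By LP duality, there is a vector $q$ such that the distribution is supported on
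$$\mathcal B=\arg\max_{B\in\mathcal N}\Big(\sum_iw_i(B)-q(B)\Big).$$
On this matroid, $w_i(B)$ equals a constant plus $q(B\cap E_i)$. Let $\ell_i$ be the corresponding affine function on $P(\mathcal B)$. Then $\ell_i\ge0$ and $\ell_i(y)=t_i$.

**Groups.** Call agent $i$ *linear* if $v_i$ is affine on $[0,w_i([m])]$. We divide the other agents into groups. Each group imposes one constraint on a point $z\in P(\mathcal B)$.

- An agent with $t_i\ge\tau_i/2$ forms her own group, with constraint $\ell_i(z)=t_i$.
- Sort the remaining agents by decreasing $v_i(\tau_i)$. Form consecutive batches, closing a batch once $\sum t_i/\tau_i\ge1/2$. Each batch is a group, with constraint $\sum\ell_i(z)/\tau_i=\sum t_i/\tau_i$.

The right side of a batch constraint is less than one, so the constraint implies $\ell_i(z)\le\tau_i$ for each member.

The *cost* of group $g$, and of each of its elements, is $c_g=\beta\max_{i\in g}v_i(\tau_i)$. Let $\Gamma=\sum_gc_g$. Let $\sigma_i=(v_i(t_i)-v_i(0))/t_i$, with $\sigma_i=v_i'(0)$ if $t_i=0$. Then $\sigma_i\Delta_i\le c_g$ for $i\in g$.

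**Cuts.** The algorithm maintains a pair $(y,z)\in P(\mathcal M)\times P(\mathcal B)$, starting with $z=y$. It gradually marks elements as *cut*. Let $Q$ be the polytope of pairs that satisfy the group constraints and have $y_e=z_e$ for every uncut $e$.

To *resample*, write the current pair as a convex combination of vertices of $Q$ and move to a random vertex accordingly. This takes polynomial time [15]. The pair is a martingale, and the minimal faces containing $y$ and $z$ can only shrink.

**The graph.** The non-singleton components of these two minimal faces are the *supply nodes* and the *demand nodes*, respectively. An uncut fractional element is an edge between its two nodes. Each fractional coordinate of a cut element is a *loose* edge, attached to one node only.

Every node has degree at least two, and every demand node belongs to one agent. Resampling only deletes edges and splits nodes.

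A *branch node* is a node of degree at least three. A *slot* is a demand node $\{e,f\}$ of an agent $i$ in some group $g$. Its cost is $c_g$ and its *mass* is $\sigma_i|q_e-q_f|$. Exchanging $e$ and $f$ changes $w_i$ by at most $\Delta_i$, so the mass is at most the cost.

**Algorithm 1.**

1. Resample.
2. While the total degree $N$ of the branch nodes is positive, do the following.
   - Call all groups *light* except the $\lfloor N/12\rfloor$ costliest.
   - From each branch node, walk along each incident edge and onward through nodes of degree two. Cut the first element of a light group on each walk, if there is one.
   - Resample.
3. Every component is now a path or a cycle. Cut one element of each cycle, using distinct groups.
4. For $\rho=2^R,2^{R-1},\dots,1$, where $R=\lceil\log_2(1/\beta)\rceil$, do the following.
   - Scan each path once in each direction. Select a slot if the mass strictly between it and the scan's previous selection (or the start) exceeds $\rho$ times its cost.
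   - Cut both elements of every selected slot, and resample.
5. Drop the group constraints and resample. Now $y$ and $z$ are the indicator vectors of sets $A$ and $B$. Output $A\cap B$.

The pair is integral after Step 5 because any remaining path could be perturbed in both directions.

### 3.2 Analysis

**Lemma 3.1.** $\Gamma\le3\beta\,\mathrm{CP}$.

*Proof.* Concavity gives $v_i(t_i)\ge\frac12v_i(\tau_i)$ when $t_i\ge\tau_i/2$. So a group of the first kind costs at most $2\beta v_i(t_i)$.

In a batch we have $v_i(t_i)\ge(t_i/\tau_i)v_i(\tau_i)$. By the ordering, each batch after the first costs at most $2\beta$ times the sum of $v_i(t_i)$ over the preceding batch. The first batch costs at most $\beta\,\mathrm{CP}$, since a non-linear agent has $v_i(\tau_i)\le v_i(w_i([m]))\le\mathrm{CP}$. ∎

**Lemma 3.2.** *The following hold after each resampling before Step 5.*

1. *If the demand nodes in a union of components meet $k$ groups, then its branch nodes have total degree at most $6k$.*
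2. *A demand node with only loose edges has degree two.*
3. *If there are no branch nodes, the components can be assigned distinct groups so that each component contains a slot of its group.*

*Proof.* By Fact 2.2, any change of edge values with sum zero at each node is feasible in both directions, apart from the group constraints. We are at a vertex of $Q$, so the map from such changes to their effects on the group constraints is injective.

On a union of components, these changes form a space of dimension at least $\sum_u(\deg u/2-1)$, summed over its nodes. Since $d/2-1\ge d/6$ for $d\ge3$, claim 1 follows. In claim 2, the dimension is the degree minus one, and at most one group is involved.

In claim 3, each component supports one alternating change. Their effects are linearly independent. A nonzero term of a nonzero maximal minor gives the assignment. ∎

In particular, Step 3 is possible, and its cuts cost at most $\Gamma$.

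**Lemma 3.3.** *Each iteration of Step 2 at least halves $N$. The cuts of Step 2 cost at most $24\Gamma$ in total.*

*Proof.* After the cuts, a branch node belonging to a light group has only loose edges. By claim 2 of Lemma 3.2, no branch node remains from it after resampling.

The components containing the other branch nodes have no light demand node. By claim 1, their branch nodes have total degree at most $6\lfloor N/12\rfloor\le N/2$ after resampling.

Order the costs as $c_1\ge c_2\ge\cdots$, padding with zeros. An iteration that takes $N$ to $N'$ costs at most $Nc_{\lfloor N/12\rfloor+1}\le2(N-N')c_{\lfloor N/12\rfloor+1}$. The total is at most $2\sum_{s\ge1}c_{\lfloor s/12\rfloor+1}\le24\Gamma$. ∎

The edge values on a path $P$ alternate between some $\theta_P\le1/2$ and $1-\theta_P$. Define
$$\Phi=\sum_P\theta_P\,\mathrm{mass}(P).$$

**Lemma 3.4.** *Consider an iteration of Step 4 that starts with value $\Phi$. The elements it cuts that end up in $B\setminus A$ have expected cost at most $4\Phi/\rho$. After the iteration, $\Phi\le(\rho+\frac12)\Gamma$.*

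*Proof.* In one scan of $P$, the masses that trigger selections are disjoint. The selected slots therefore cost at most $\mathrm{mass}(P)/\rho$. There are two scans and two elements per slot.

When $e$ is first cut, we have $y_e=z_e$. By the martingale property, $\Pr[e\in B\setminus A]\le\min(z_e,1-y_e)=\theta_P$. This proves the first claim.

After the cuts, each selected slot is a path by itself. An unselected slot of cost $c$ has mass at most $\rho c$ on either side of it within its new path. So any path containing a slot of group $g$ has mass at most $(2\rho+1)c_g$. Resampling only removes whole paths. By claim 3 of Lemma 3.2, the surviving mass is at most $(2\rho+1)\Gamma$. ∎

*Proof of Theorem 1.1.* At the start of Step 4, $\ell_i(z)$ is the utility of agent $i$'s worst base in the current face, plus her expected gain in each slot. So she contributes at most $\sigma_i\ell_i(z)$ to $\Phi$, and
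$$\mathbf E\Phi\le\sum_i\sigma_it_i\le\mathrm{CP}.$$
By Lemma 3.4, the first iteration has expected cost at most $4\beta\,\mathrm{CP}$. Each later iteration has expected cost at most $10\Gamma$. Only cut elements can lie in $B\setminus A$, so the expected cost of $B\setminus A$ is at most $(25+10R)\Gamma+4\beta\,\mathrm{CP}$.

Let $t_i'=\ell_i(z)$ just before Step 5. For an agent in a group, the group constraint and the martingale property give $\mathbf Ev_i(t_i')=v_i(t_i)$. Concavity and (1) give
$$v_i(w_i(A\cap B))\ge v_i(t_i')-\sigma_i\big(t_i'-w_i(B)\big)_+-\sigma_i\Delta_i|(B\setminus A)\cap E_i|.$$
The last terms sum to at most the cost of $B\setminus A$. In Step 5, a slot on $P$ contributes at most $\theta_P(1-\theta_P)$ times its mass to the expected middle term. So the middle terms total at most $\frac32\Gamma$ in expectation.

No element of a linear agent is ever cut, so her expected value is exactly $v_i(t_i)$. By Lemma 3.1, the expected welfare is at least $(1-(84+30R)\beta)\,\mathrm{CP}$. ∎

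## 4 Hardness of Approximation for ICS

We prove the following additive statement.

**Proposition 4.1.** *Let $t>0$ be such that $v$ is not affine on any neighborhood of $t$. Let $g$ be the left derivative of $v$ at $t$, and let $\epsilon\in(0,1/5)$ be rational. For every sufficiently small rational $\Delta>0$, it is NP-hard to distinguish*
$$\mathrm{OPT}\ge n\,v(t)\qquad\text{from}\qquad\mathrm{OPT}\le n\big(v(t)-(1-5\epsilon)g\Delta\big)$$
*for $n$ agents with valuation $v$ and paired utilities with $\Delta_i\le\Delta$.*

This implies Theorem 1.2. If $\tau>0$, take $t=\tau$, so that $g=v'(0)$. If $\tau=0$, there are admissible points $t\to0$, and along them $g/v(t)\to v'(0)/v(0)$.

We reduce from a standard form of the PCP theorem. It follows from bounded-occurrence gap 3SAT [12] by conjoining clauses along constant-length expander walks [4].

**Fact 4.2.** *For every $\epsilon>0$ there is a constant $L$ for which the following problem is NP-hard. The input is a list of constraints, each a conjunction of at most $L$ three-literal clauses. Each variable occurs in at most $L$ constraints. Decide whether all constraints can be satisfied (YES) or at most an $\epsilon$ fraction can (NO).*

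Give the variables values $\pm1$. A clause with literals $l_1,l_2,l_3$ holds exactly when $l_1+l_2+l_3+x'+x''=1$ is solvable in two new variables $x',x''\in\{\pm1\}$. We may therefore regard each constraint as a system of equations $\sum_xb_xx=1$, each with five coefficients $b_x=\pm1$.

**Graph Construction.** Let $r=\lceil1/\epsilon\rceil$. The agents are $r+1$ copies of each constraint. For agents $i<i'$ and each variable $x$ that they share, create an *$x$-edge* directed from $i$ to $i'$. This multigraph has bounded degree.

A *test* consists of a flow $f$ on the edges and demands $d$ on the agents, with total demand zero. We use all tests of the following two kinds.

- *Triangle tests.* For three agents sharing $x$, send a unit circulation around their $x$-edges. All demands are zero.
- *Equation tests.* For two copies $i<i'$ of a constraint and one of its equations, put flow $b_x$ on their $x$-edge for each $x$ in the equation. Set $d_i=1$ and $d_{i'}=-1$.

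Given signs $s_e=\pm1$ on the edges, the *excess* of a set $T$ of agents is the net outflow of $(s_ef_e)_e$ from $T$, minus $d(T)$. For a single test, the excess is an integer of absolute value at most 6.

Suppose $T$ contains some but not all agents of a test. A triangle test then has zero excess exactly when its two edges crossing the boundary of $T$ have equal signs. An equation test has zero excess exactly when the signs satisfy its equation.

Color the tests with nonnegative integers, so that two tests meeting a common connected set of at most $r$ agents get different colors. Degrees are bounded, so greedy coloring uses a bounded number of colors. Multiply each test of color $\chi$ by $7^\chi$, and add all the tests.

From now on, $(f,d)$ denotes this sum. There is a constant $W=W(\epsilon)$ with $|d_i|+\sum_{e\ni i}|f_e|\le W$ for all $i$.

Call $T$ *balanced* if it is connected, has at most $r$ agents, and has zero excess for $(f,d)$. Since $6(1+7+\dots+7^{\chi-1})<7^\chi$, a balanced set has zero excess in every individual test.

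**Lemma 4.3.** *In the YES case, some choice of signs gives every agent zero excess. In the NO case, for every choice of signs, a family of disjoint balanced sets covers at most $\epsilon n$ agents.*

*Proof.* In the YES case, give each $x$-edge the value of $x$ in a satisfying assignment.

For the second claim, let $i$ lie in a set $T$ of the family. Since $|T|\le r$, some copy $i'$ of the same constraint lies outside $T$. For each variable $x$ of $i$, let $x_i$ be the sign of the $x$-edge between $i$ and $i'$.

By the equation tests, these values satisfy $i$'s constraint. By the triangle tests, every $x$-edge between $i$ and the complement of $T$ has sign $x_i$.

Now let $j$ be another covered agent containing $x$. If $j\notin T$, the $x$-edge between $i$ and $j$ shows that $x_i=x_j$. If $j\in T$, the triangle on $i,j,i'$ shows the same. So a single assignment satisfies the constraints of all covered agents. ∎

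**Instance Construction.** Assume $\Delta\le t/W$, and put
$$k=\Big\lfloor\frac t{W\Delta}\Big\rfloor,\qquad h=\frac{k\epsilon\Delta}2,\qquad h_0=\frac{\epsilon t}{4W}.$$
Then $h\ge h_0$, and $h_0$ does not depend on $\Delta$.

For each edge $e$, create $k|f_e|$ high items $H_1,H_2,\dots$ of value $\Delta$. Create equally many low items $L_1,L_2,\dots$ of value $(1-\epsilon)\Delta$. Only the endpoints of $e$ value these items. The tail pairs $H_j$ with $L_j$. The head pairs $H_j$ with $L_{j+1}$, with indices taken cyclically.

Agent $i$ also has private singleton items, each of value at most $\Delta$, with total value
$$t-hd_i-(1-\epsilon/2)k\Delta\sum_{e\ni i}|f_e|\ \ge0.$$
All items together have value $nt$, and the instance has linear size. If $t$ is irrational, rounding the private values changes the welfare per agent by an arbitrarily small constant. The slack in Case 1 below absorbs this change.

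**Analysis.** We may assume that private items go to their owners. Call an edge item *wasted* if it is not the best item that an endpoint holds in one of her pairs. An edge is *broken* if one of its items is wasted.

The items and pairs of an edge form a single cycle, which has exactly two perfect matchings. So on an unbroken edge, one endpoint receives all the high items and the other receives all the low items. For a suitable sign $s_e$, the tail and head receive
$$(1-\epsilon/2)k\Delta|f_e|+hs_ef_e\qquad\text{and}\qquad(1-\epsilon/2)k\Delta|f_e|-hs_ef_e.$$
Both signs can be realized. In the YES case, Lemma 4.3 therefore gives every agent utility exactly $t$.

Now consider the NO case. Fix an allocation with utilities $u_i$ and with $U$ wasted items. Then
$$-\Delta U\le\sum_i(u_i-t)\le-(1-\epsilon)\Delta U.\tag{2}$$
Let $\psi(u)=v(t)+g(u-t)-v(u)$. This function is convex and nonnegative, and $\psi(t)=0$. By (2), the welfare is at most
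$$nv(t)-(1-\epsilon)g\Delta U-\sum_i\psi(u_i).\tag{3}$$

*Case 1: $U\ge(1-4\epsilon)n$.* Then (3) gives the required bound, since $(1-\epsilon)(1-4\epsilon)>1-5\epsilon$.

*Case 2: $U<(1-4\epsilon)n$.* Give the broken edges arbitrary signs. The graph formed by all agents and the broken edges has more than $4\epsilon n$ components. Among them:

- at most $\epsilon n$ have more than $r$ agents;
- at most $\epsilon n$ have more than $r$ wasted items;
- at most $\epsilon n$ are balanced, by Lemma 4.3.

At least $\epsilon n$ components $T$ remain. Each has a nonzero integer excess, and all edges crossing its boundary are unbroken. Hence, for small $\Delta$,
$$\Big|\sum_{i\in T}(u_i-t)\Big|\ge h-r\Delta\ge h_0/2.$$
It follows that $\sum_i|u_i-t|\ge\epsilon h_0n/2$.

Let $\zeta=\epsilon h_0/8<t$, and take $\Delta\le2\zeta$. By (2), both $\sum_i(u_i-t)_+$ and $\sum_i(t-u_i)_+$ are at least $\zeta n$. Jensen's inequality gives
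$$\sum_i\psi(u_i)\ge n\max\{\psi(t-\zeta),\psi(t+\zeta)\}.$$
The maximum is positive because $v$ is not affine near $t$, and it does not depend on $\Delta$. For small $\Delta$ it exceeds $g\Delta$, so (3) again gives the bound. This proves Proposition 4.1. ∎

## 5 Integrality Gap of the ICS Convex Program

As in [16], we give each agent a slope $\lambda_i$ and compare an allocation with the best $\lambda$-weighted welfare. Changing one slope can now move items along a long cycle, so we choose all slopes at once by a fixed-point argument.

For $z\in[0,1]^E$, let $J(z)=\{e:z_e=1\}$ and $D(z)=\{e:0<z_e<1\}$.

**Lemma 5.1.** *Let $g_i:[0,1]^{E_i}\to\mathbf R_+$ be continuous. Let $\Lambda_i$ be a finite set containing the values of $g_i$ at all integral points, and let $\epsilon>0$. Then there is a point $z$ with $J(z)\cup D(z)\in\mathcal M$ such that the slopes $\lambda_i=g_i(z|_{E_i})$ satisfy*
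$$\sum_i\lambda_it_i\le\sum_i\lambda_iw_i(J(z))+\sum_{i:\lambda_i\notin\Lambda_i}\lambda_i\Delta_i+\epsilon$$
*for every feasible solution of the convex program.*

**Construction.** Fix perturbations $a,b\in\mathbf R^E$, to be chosen below. For $\lambda\in\mathbf R^n_+$, let
$$F(B)=\sum_i\lambda_iw_i(B)+a(B).$$
Consider the linear program that maximizes $\mathbf EF(B)$ over pairs of distributions, one on $\mathcal M$ and one on $\mathcal N$, with equal marginals. By strict complementarity, there are prices $p$ and an optimal pair whose supports are exactly
$$\mathcal A=\arg\max_{A\in\mathcal M}p(A),\qquad\mathcal B=\arg\max_{B\in\mathcal N}\big(F(B)-p(B)\big).$$
Every optimal pair is supported within these two matroids. Let $y$ be the common marginals of the chosen pair.

Form a bipartite multigraph $G$ whose nodes are the non-singleton components of $\mathcal A$ and of $\mathcal B$. Its edges are the elements with $0<y_e<1$. For $e\in E_i$, put
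$$\kappa_e=\lambda_i\Delta_i-p_e+b_e.$$
Let $C$ be the set of edges that have minimum $\kappa$ on some cycle. Let $T$ be a spanning forest of maximum total $\kappa$. Every edge outside $T$ lies in $C$.

Each edge has two *ends*.

- Its end at an $\mathcal A$-node has *share* $1-y_e$. A point $z$ *holds* this end if $z_e=0$.
- Its end at a $\mathcal B$-node has share $y_e$. A point $z$ holds this end if $z_e=1$ or $e\in C$.

For $\theta\in\mathbf R$, delete the edges with $\kappa_e\le\theta$, and let $K$ be a component of what remains. The ends of deleted edges at nodes of $K$ form a *border*.

The total share of a border equals the total share at the nodes of $K$, minus the number of undeleted edges in $K$. By Fact 2.2, this is an integer. It does not change if $y$ is replaced by another point of $P(\mathcal A)\cap P(\mathcal B)$.

Let $X(\lambda)$ be the set of points $z\in[0,1]^E$ such that:

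- (a) $J(z)\cup D(z)$ is contained in a base of $\mathcal A$;
- (b) $J(z)\cup C$ contains a base of $\mathcal B$;
- (c) in each border, the number of held ends is at least the total share.

This set is a union of closed faces of the cube.

**Analysis.** We repeatedly use the following *price relations*, which follow from Fact 2.2. Edges at a common $\mathcal A$-node have equal prices. For edges $e,f$ at a common $\mathcal B$-node, there are bases $B$ and $B+e-f$ in $\mathcal B$. Therefore
$$p_e-p_f=a_e-a_f+\sum_i\lambda_i\big(w_i(B+e-f)-w_i(B)\big).$$
By summing along paths, each price difference within a component of $G$ is a linear function of $(\lambda,a)$. These functions come from a fixed finite list.

**Lemma 5.2.** *There are arbitrarily small $a,b$ such that $|C|\le|\{i:\lambda_i\notin\Lambda_i\}|$ for every $\lambda$.*

*Proof.* We associate one linear equation in $(a,b,\lambda)$ with each edge of $C$.

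For $f\notin T$, sum the price relations around its fundamental cycle. The resulting equation involves $a_f$. It involves no other non-tree coordinate of $a$, and no coordinate of $b$.

For $e\in C\cap T$, take a cycle on which $\kappa_e$ is minimum. The cycle crosses the fundamental cut of $e$ in some edge $f\notin T$. Maximality of $T$ forces $\kappa_e=\kappa_f$. After substituting for $p_e-p_f$, this equation involves $b_e$ and no other tree coordinate of $b$.

The system thus has the form $M(a,b)=M'\lambda$, where $M$ has full row rank $|C|$. Only finitely many pairs $(M,M')$ can occur.

Suppose fewer than $|C|$ coordinates satisfy $\lambda_i\notin\Lambda_i$. Then $M'\lambda$ lies in one of finitely many proper affine subspaces of $\mathbf R^{|C|}$. Their preimages under $M$ are also proper affine subspaces. Choose $(a,b)$ outside all these preimages. ∎

**Lemma 5.3.** *$X(\lambda)$ is nonempty and contractible.*

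*Proof.* Conditions (a) and (b) require $z_e=y_e$ for every non-edge, and impose one condition on the ends at each node. Condition (c) imposes one condition on each border. Every such condition is preserved when more ends are held.

Each condition is also satisfied *whenever at most one of its ends is not held*. For nodes, this is because non-singleton components have no loops or coloops. For borders, it is because each share is less than one and their sum is an integer.

Each condition concerns a set $K$ of nodes that is connected in $T$. For borders, this follows from the maximality of $T$. Each end in the condition belongs to an edge of $C$ or to an edge of $T$ leaving $K$.

Root every tree of $T$, and define $z^*$ as follows. It equals $y$ on non-edges and is zero on $C$. On $T\setminus C$, it takes the value that holds the upper end. At most one tree edge leaves any $K$ upward, so $z^*\in X(\lambda)$.

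We now deform $X(\lambda)$ to $z^*$. First move the coordinates in $C$ linearly to zero. This releases no held end. Then move the coordinates in $T\setminus C$ linearly to their values in $z^*$, one at a time and deepest first.

Moving $e$ can release only its lower end. In a condition containing that end, all other ends are already held: they belong to $C$, or are upper ends of deeper edges. So the deformation stays in $X(\lambda)$. ∎

**Lemma 5.4.** *For each $\lambda$, we have $X(\lambda')\subseteq X(\lambda)$ for all $\lambda'$ sufficiently close to $\lambda$.*

*Proof.* Primes denote the objects defined at $\lambda'$. Non-optimal vertices of the linear program remain non-optimal nearby. So $\mathcal A'\subseteq\mathcal A$ and $\mathcal B'\subseteq\mathcal B$, and $G'$ arises from $G$ by deleting edges and splitting nodes.

The price relations of $G'$ hold at both $\lambda$ and $\lambda'$. Since there are finitely many possible relations, for $\lambda'$ close enough we have
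$$\kappa_e<\kappa_f\ \Longrightarrow\ \kappa'_e<\kappa'_f\qquad\text{for $e,f$ in one component of }G'.\tag{4}$$

A cycle of $G'$ is a closed trail of $G$. By (4), an edge that minimizes $\kappa'$ on it also minimizes $\kappa$. Hence $C'\subseteq C$, and every $z\in X(\lambda')$ satisfies (a) and (b) at $\lambda$.

For (c), take a border of $G$ and compute its shares using $y'$. If $e$ is not an edge of $G'$, then $z_e=y'_e\in\{0,1\}$, so its end of positive share is held.

By (4), within each component of $G'$ the set $\{e:\kappa_e\le\theta\}$ is a sublevel set of $\kappa'$. The remaining ends of the border therefore form a disjoint union of borders of $G'$. Ends held at $\lambda'$ are also held at $\lambda$. Adding the inequalities for these borders proves (c). ∎

*Proof of Lemma 5.1.* Choose $a,b$ as in Lemma 5.2, with $2\|a\|_1+\|b\|_1\le\epsilon$.

The Eilenberg–Montgomery theorem [11] implies that an upper semicontinuous correspondence from a cube to itself has a fixed point, provided its values are nonempty, compact, contractible polyhedra. By Lemmas 5.3 and 5.4, there is a point $z\in X(\lambda)$ with $\lambda_i=g_i(z|_{E_i})$. Write $J=J(z)$ and $D=D(z)$.

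Each edge has total share one, and at most $1+\mathbf 1[e\in C]-\mathbf 1[e\in D]$ held ends. Summing (c) over all borders at level $\theta$ gives
$$|\{e\in D:\kappa_e\le\theta\}|\le|\{e\in C:\kappa_e\le\theta\}|.\tag{5}$$
An agent with $\lambda_i\notin\Lambda_i$ must have an element in $D$. Together with (5) and Lemma 5.2, this gives
$$|\{i:\lambda_i\notin\Lambda_i\}|\le|D|\le|C|\le|\{i:\lambda_i\notin\Lambda_i\}|.$$
Equality holds throughout, with three consequences.

- $D$ consists of exactly one element for each agent with $\lambda_i\notin\Lambda_i$.
- By (5), $\kappa(C)\le\kappa(D)$.
- The two matroids have equal rank. So (a) and (b) force $A=J\cup D\in\mathcal A$ and $B=J\cup C\in\mathcal B$, with $J\cap C=\emptyset$.

Put $\delta_e=\lambda_i\Delta_i$ for $e\in E_i$. Weak duality gives
$$\begin{aligned}\sum_i\lambda_it_i-\|a\|_1&\le p(A)+F(B)-p(B)\\&=F(B)+p(D)-p(C)\\&\le F(B)+\delta(D)-\delta(C)+\|b\|_1.\end{aligned}$$
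By (1), $F(B)-\delta(C)\le\sum_i\lambda_iw_i(J)+\|a\|_1$. The lemma follows. ∎

*Proof of Theorem 1.3.* The program is a relaxation, so $\mathrm{OPT}\le\mathrm{CP}$. For the other inequality, fix $\epsilon>0$ and let $s_i(z)$ be the multilinear extension of $w_i$. Apply Lemma 5.1 with the secant slopes
$$g_i(z)=\frac{v_i(s_i(z)+\epsilon)-v_i(s_i(z))}{\epsilon},$$
and include $v_i'(0)$ in $\Lambda_i$.

At the resulting point, let $A=J\cup D$. Monotonicity gives $w_i(J)\le s_i\le w_i(A)$. Concavity gives
$$v_i(t_i)\le v_i(s_i)+\lambda_i(t_i-s_i)+\epsilon v_i'(0).$$
Summing at an optimal solution and using $\lambda_i\le v_i'(0)$, we obtain
$$\mathrm{CP}\le\sum_iv_i(w_i(A))+\sum_{i:\lambda_i\notin\Lambda_i}\Delta_iv_i'(0)+O(\epsilon).\tag{6}$$
The implied constant depends only on the instance.

If $\lambda_i\ne v_i'(0)$, then $s_i+\epsilon>\tau_i$. In that case,
$$\Delta_iv_i'(0)=\beta_iv_i(\tau_i)\le\beta\,v_i(w_i(A))+O(\epsilon).$$
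Thus $\mathrm{CP}\le(1+\beta)\mathrm{OPT}+O(\epsilon)$, and we let $\epsilon\to0$. ∎

## 6 Application to Nash Welfare with Smooth Valuations

*Proof of Theorem 1.4.* Inequality (6) does not require $v_i(\tau_i)>0$. Letting $\epsilon\to0$ there gives
$$\mathrm{CP}\le\mathrm{OPT}+\sum_i\Delta_iv_i'(0).$$
Take $v_i(u)=\eta_i\ln(1+u/\omega)$. The optimal smooth Nash welfare is $\omega e^{\mathrm{OPT}}$, and $\sum_i\Delta_iv_i'(0)\le1/\omega$. So $\omega e^{\mathrm{CP}}$ is an estimate within a factor $e^{1/\omega}$.

For hardness, apply Proposition 4.1 with $v(u)=\ln(1+u)$ and $\Delta=1/\omega$. Multiply all utilities by $\omega$, and use weights $1/n$. The smooth Nash welfare in the two cases differs by a factor of at least
$$\exp\Big(\frac{1-5\epsilon}{(1+t)\,\omega}\Big).$$
Both $t$ and $\epsilon$ can be fixed arbitrarily small, which proves the theorem. ∎
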